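# Entropy Thresholds for Full-Dimensional States in Leaky Reservoir Computing

Claude

*Autonomous unpublished manuscript*

## Abstract

A contractive Echo State Network (ESN) driven by a finite alphabet can have a full-dimensional state distribution only if its input entropy is large enough relative to its contraction. We prove a converse for leaky nonlinear reservoirs with i.i.d. inputs. The hypothesis is an explicit nondegeneracy condition, which holds for almost every tanh network with at least three neurons. The stationary state law has a density whenever the Shannon entropy of the input exceeds a constant multiple of the leak rate. For every $1<q<\infty$, we locate the $L^q$ transition exactly in the small-leak limit: it occurs where the Rényi entropy of order $q$ equals the volume contraction per step. There is no exceptional set of leak rates, and no separation or Diophantine condition is imposed.

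## 1 Introduction

With quantized inputs, a contractive ESN is an iterated function system (IFS), and its stationary state law $\mu$ may be a fractal measure. Singh, Nampalle and Raman [17] showed that its information dimension is at most the input entropy divided by the contraction exponent. They deduced a *criticality principle*: at a given entropy, full-dimensional states require weak contraction. Their exact formulas concern separated systems of similarities, which reach full dimension only at a boundary point of the parameter range. This leaves the central question open: *does a tanh reservoir actually have a full-dimensional phase, and where does that phase begin?*

Weak contraction forces heavy overlaps, and overlaps are difficult even for one linear neuron. With binary input, its state law is a Bernoulli convolution. These are absolutely continuous for almost every ratio in $(1/2,1)$ [18], and indeed outside a set of dimension zero [16], but there are arithmetic exceptions [5]. Rényi entropy thresholds for $L^q$ densities appear in the almost-everywhere theory [15]. Results for specified self-similar systems use arithmetic separation [21, 10] or a spectral gap for the rotations [14].

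For nonlinear, non-conformal systems, Feng and Simon proved the Lyapunov upper bound on dimension [7]. They also proved almost-everywhere absolute continuity under a transversality condition [8], which they verified for triangular, conformal and product systems with strong contraction. Recent work gives exact dimensionality [3] and dimension formulas for affine and planar nonlinear systems [13, 12]. These results do not establish a density for a weakly contracting, fully connected tanh network.

**Why nonlinearity helps.** In a linear reservoir, all input words act identically on frequencies, so their contributions can resonate. In a nonlinear reservoir, the Jacobian depends on the input. Different words then send high frequencies in slightly different directions, and their contributions become orthogonal.

The use of such transversality is due to Tsujii [20]; see [1, 2] for developments and [4] for a related microlocal approach to random diffeomorphisms. We combine it with an escape function in the spirit of [6], Poincaré's quadratic normal form, and the usual rescaling of stochastic approximation [11]. Two difficulties have to be overcome. The available angles vanish with the leak, and near the threshold the input is too sparse for a Gaussian approximation.

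**Contributions (informal).** (i) The necessary entropy condition of [17] is also sufficient, up to a constant factor, and it yields a density. (ii) For $L^q$ densities we determine the sharp constant, for every finite $q>1$. (iii) The hypothesis is a finite algebraic test at one equilibrium, and it holds for almost every choice of ESN weights. All proofs are in Appendix A.

## 2 Setup: Leaky Reservoirs as Near-Identity IFS

### 2.1 Model and stationary measure

Let $\Sigma\subset\mathbb R^d$ be a finite alphabet with $|\Sigma|\ge2$, and let the inputs $U_t$ be i.i.d. with law $p$. The state evolves in $\mathbb R^N$ by
$$x_{t+1}=F_{U_t}(x_t),\qquad F_s(x)=x+\alpha V_s(x),$$
where $\alpha>0$ is the leak. The leaky ESN is the case
$$V_s(x)=-x+\phi(Wx+W_{\rm in}s+b).\tag{1}$$

**Assumption 2.1 (Smooth dissipative fields).** *Each $V_s$ is $C^\infty$, with bounded derivatives of orders one to three. There is $\gamma>0$ such that $\langle DV_s(x)u,u\rangle\le-\gamma|u|^2$ for all $s,x,u$.*

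This holds for (1) when $\phi=\tanh$ and $\|W\|<1$. For small $\alpha$, each $F_s$ is a diffeomorphism with Lipschitz constant at most $1-\gamma\alpha/2$. A large closed ball $X$, independent of $\alpha$, is forward invariant. We write $\mu_{\alpha,p}$ for the unique stationary law.

### 2.2 Entropy and volume contraction

The Shannon and Rényi entropies are
$$H(p)=-\sum_sp_s\log p_s,\qquad H_q(p)=\frac1{1-q}\log\sum_sp_s^q.$$
The mean field $V_p=\sum_sp_sV_s$ has a unique zero $x_p$, which depends smoothly on $p$. Put
$$A_p=DV_p(x_p),\qquad Q_p(y)=D^2V_p(x_p)(y,\cdot),\qquad \tau_p=-\operatorname{tr}A_p>0.$$
To first order in $\alpha$, one step reduces log-volume at $x_p$ by $\alpha\tau_p$.

### 2.3 Nondegenerate input laws

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $A_p$. If $\lambda_i\ne\lambda_j+\lambda_k$ for all $i,j,k$, there is a unique linear map $R:\mathbb R^N\to\mathbb R^{N\times N}$ with
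$$Q_p(y)=A_pR(y)-R(y)A_p-R(A_py).\tag{2}$$
For a pair $e=(s,s')$ of distinct symbols, define
$$v_e=(V_s-V_{s'})(x_p),\qquad B_e=D(V_s-V_{s'})(x_p),\qquad \beta_e=B_e+R(v_e).$$

**Definition 2.2 (Nondegeneracy).** *A law $p$, possibly a point mass, is nondegenerate if:*

1. *the $\lambda_i$ are distinct, their real parts are not all equal, and $\lambda_i\ne\lambda_j+\lambda_k$ for all $i,j,k$;*
2. *in a complex eigenbasis of $A_p$, every coordinate of every $v_e$ and every off-diagonal entry of every $\beta_e$ is nonzero.*

This is an open condition.

**Proposition 2.3 (Almost every ESN is nondegenerate).** *Let $N\ge3$. Let $\phi$ be real analytic, non-affine and 1-Lipschitz, with bounded second and third derivatives. Every fixed law $p$ is nondegenerate for an open set of weights $(W,W_{\rm in},b)$ of full measure in $\{\|W\|<1\}$.*

By Fubini's theorem, for almost every choice of weights the nondegenerate laws form an open, full-measure subset of the simplex. This subset contains the uniform law and all point masses.

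## 3 Entropy–Contraction Thresholds

Throughout this section, Assumption 2.1 holds and $\mathcal P$ is a compact set of nondegenerate laws.

**Theorem 3.1 (Shannon entropy threshold).** *There are $\alpha_0,c,C>0$ such that, for all $0<\alpha\le\alpha_0$ and all $p\in\mathcal P$:*

*(i) If $H(p)\ge C\alpha$, then $\mu_{\alpha,p}$ has a density in $L^q(\mathbb R^N)$ for some $q=q(\alpha,p)>1$. In particular, its information dimension is $N$ and the reachable set has positive volume.*

*(ii) If $H(p)\le c\alpha$, then its upper information dimension is less than $N$.*

Part (ii) is the bound of [17, Theorem 3.1], which here reads $\overline{\dim}_I\mu_{\alpha,p}\le H(p)/|\log(1-\gamma\alpha/2)|$. Part (i) is its converse.

**Theorem 3.2 (Sharp Rényi entropy threshold).** *For every $1<q<\infty$ and $0<\varepsilon<1$ there is $\alpha_0>0$ such that, for all $0<\alpha\le\alpha_0$ and all $p\in\mathcal P$:*

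*(i) If $H_q(p)\ge(1+\varepsilon)\alpha\tau_p$, then $\mu_{\alpha,p}$ has an $L^q$ density.*

*(ii) If $H_q(p)\le(1-\varepsilon)\alpha\tau_p$, then it does not.*

Uniformity in $p$ is essential to both statements, because the laws near the threshold approach a point mass as $\alpha\to0$.

**Corollary (tanh reservoirs).** Let $N\ge3$. For almost every tanh ESN with $\|W\|<1$, both theorems apply to $\mathcal P=\{p:H(p)\le h_0\}$ for some $h_0>0$. Moreover, fix any law of positive entropy, such as one fair bit. Then for almost every such ESN and every finite $q$, the state law has an $L^q$ density at *every* sufficiently small leak.

## 4 A Sufficient Criticality Principle for Reservoir Design

**The critical leak.** Theorem 3.2 places the transition at $\alpha_c\sim H_q(p)/\tau_p$. For the ESN (1),
$$\tau_p=N-\sum_{i=1}^NW_{ii}\sum_sp_s\,\phi'\big((Wx_p+W_{\rm in}s+b)_i\big).$$
Thus $|\tau_p-N|\le\sum_i|W_{ii}|$. When self-connections are weak, the critical leak is close to the input entropy per neuron. The relevant contraction is that of volume, so the Lipschitz constant alone does not locate the transition.

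**Implications for linear readouts.** Suppose that $\mu_{\alpha,p}$ has a density $f\in L^q$. Hölder's inequality gives
$$\mu_{\alpha,p}\{x:|\langle w,x\rangle-a|\le t\}\le C\|f\|_q\,t^{1-1/q}$$
for all unit vectors $w$ and all thresholds $a$. Every linear classifier therefore satisfies a margin bound. The same inequality shows that the state, quantized at resolution $\epsilon$, has entropy $N\log(1/\epsilon)+O(1)$.

## 5 Discussion, Limitations and Conclusion

**Limitations.** *The Shannon constant.* We do not determine the best $C$ in Theorem 3.1. The upper bound of [7] suggests that it is $\tau_p+o(1)$, but we prove sharpness only for the Rényi thresholds. *Effectivity.* The constants come from compactness and depend on the reservoir. *Scope.* We do not treat dependent inputs or leaks of order one, and we do not compute the dimension below the threshold. *Degenerate systems.* Definition 2.2 excludes $N=1$, and $N=2$ with non-real eigenvalues. It also excludes linear ESNs, for which $\beta_e=0$, so nothing is claimed about Bernoulli convolutions.

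**Conclusion.** Generic leaky tanh reservoirs have a full-dimensional phase inside the echo state regime. Its onset is governed by input entropy divided by contraction, and at small leak its $L^q$ boundary is the balance between Rényi entropy and volume contraction.

## A Proofs and Technical Details

### A.1 A criterion for $L^q$ densities

Let $G$ be a random smooth diffeomorphism of $\mathbb R^N$ with finitely many values, each a strict contraction mapping a closed ball $X$ into itself. The probability space $\Omega$ may carry additional randomness. Covectors are rows, taken up to positive scaling. Set
$$\widehat X=X\times\mathbb S^{N-1},\qquad \widehat G(y,\xi)=\big(G(y),\,\xi DG(y)^{-1}\big),\qquad J=|\det DG|.$$

Fix Borel weights $\psi$ on $X$ and $g$ on $\widehat X$, both bounded above and away from zero. For measurable $\mathcal D\subset\Omega\times\widehat X$, define the backward and forward bounds
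$$\mathsf B(\mathcal D)=\sup_{z'}\mathbb P\{\omega:(\omega,\widehat G^{-1}z')\in\mathcal D\},\qquad 
\mathsf F(\mathcal D)=\sup_{z=(y,\xi)}\mathbb E\Big[1_{\mathcal D}(\cdot,z)\frac{g(\widehat Gz)}{g(z)J(y)}\Big].$$
The *costs* of an event $\mathcal E$ are
$$\kappa_1=\mathbb P(\mathcal E),\qquad \kappa_2=\inf\sum_i\sqrt{\mathsf B(\mathcal D_i)\mathsf F(\mathcal D_i)},\qquad 
\kappa_\infty=\sup_{y'\in X}\mathbb E\Big[1_{\mathcal E}1_{G(X)}(y')\frac{\psi(y')}{(\psi J)(G^{-1}y')}\Big].$$
The infimum is over finite covers $(\mathcal D_i)$ of $\mathcal E\times\widehat X$. Put $\kappa_q=\kappa_1^{2/q-1}\kappa_2^{2-2/q}$ for $1<q<2$, and $\kappa_q=\kappa_2^{2/q}\kappa_\infty^{1-2/q}$ for $2<q<\infty$.

**Lemma A.1 (Density criterion).** *Let $1<q<\infty$. If a finite partition $(\mathcal E_j)$ of $\Omega$ satisfies $\sum_j\kappa_q(\mathcal E_j)<1$, then the stationary law of $G$ has an $L^q$ density.*

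We use the existence theorem for microlocal defect measures [9, 19]. Let $(f_k^1,\dots,f_k^r)$ tend weakly to zero in $L^2$, with supports in $X$. Along a subsequence, there is a nonnegative Hermitian matrix of measures $(m_{ij})$ on $\widehat X$ such that
$$\langle\operatorname{Op}(a)f_k^i,f_k^j\rangle\to\int a\,dm_{ij}.$$
This holds for every compactly supported classical pseudodifferential operator of order zero, where $a$ is its principal symbol. In particular, $m_{ii}$ has mass $\lim\|f_k^i\|_2^2$.

*Proof.* Write $G_\#f=(f/J)\circ G^{-1}$ and $\mathcal T_{\mathcal E}f=\mathbb E[1_{\mathcal E}G_\#f]$.

*Step 1: high frequencies.* Let $f_k\rightharpoonup0$ in $L^2(X)$ have defect measure $m$. By the change-of-variables rule for principal symbols, $G_\#f_k$ has defect measure $m_G=\widehat G_\#(J^{-1}m)$. Let $\bar m$ be the sum of these finitely many measures, and put $u_G=dm_G/d\bar m$.

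Along a subsequence, positivity of the joint matrix measure shows that the defect measure $m'$ of $\mathcal T_{\mathcal E}f_k$ satisfies
$$m'\le\big(\mathbb E[1_{\mathcal E}\sqrt{u_G}]\big)^2\bar m.$$
For a cover $(\mathcal D_i)$, the Minkowski and Cauchy–Schwarz inequalities give
$$\Big(\int g\,dm'\Big)^{1/2}\le\sum_i\Big(\mathsf B(\mathcal D_i)\,\mathbb E\int1_{\mathcal D_i}(\cdot,\widehat G^{-1}z')g(z')\,dm_G(z')\Big)^{1/2}.$$
Changing variables bounds each expectation by $\mathsf F(\mathcal D_i)\int g\,dm$. Hence
$$\int g\,dm'\le\kappa_2(\mathcal E)^2\int g\,dm.$$

*Step 2: interpolation.* Let $\mathcal A_k$ be the averaging operators of finite partitions of $X$ whose mesh tends to zero. For any bounded sequence $f_k$ in $L^2$, we have $(I-\mathcal A_k)f_k\rightharpoonup0$. Iterating Step 1 gives, for $r=2$,
$$\limsup_{k\to\infty}\|\mathcal T_{\mathcal E_{j_1}}\cdots\mathcal T_{\mathcal E_{j_l}}(I-\mathcal A_k)\|_{L^r\to L^r}\le C\prod_{i=1}^l\kappa_r(\mathcal E_{j_i}),$$
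where $C$ depends only on the weights. The same bound is immediate for $r=1$. It holds for $r=\infty$ by using the equivalent norm $\|\psi f\|_\infty$. The Riesz–Thorin theorem then gives it for $r=q$.

*Step 3: iteration.* Sum over $j_1,\dots,j_l$, choose $l$ large, and then choose $k$ large. Since $\mathcal A_k$ is bounded from $L^1$ to $L^q$, we obtain
$$\|\mathcal T_\Omega^lf\|_q\le\tfrac12\|f\|_q+C'\|f\|_1.$$
The iterates of a bounded probability density therefore stay bounded in $L^q$. They converge weakly to the stationary law, which consequently has an $L^q$ density. □

### A.2 Reduction to sequences and rescaling

Let $s_0$ be a most likely symbol, and put
$$\rho=1-p_{s_0},\qquad \nu=\rho/\alpha.$$
Thus $\nu$ is the mean number of other symbols in $1/\alpha$ steps. Both sufficiency statements will follow from the next proposition.

**Proposition A.2.** *Let $(\alpha,p)$ run through a sequence with $\alpha\to0$, $p\to p^*$ and $\nu\to\nu^*\in[0,\infty]$, where $p^*$ is nondegenerate.*

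*(a) If $1<q<\infty$ and $\nu^*>(1-1/q)\tau_{p^*}$, then infinitely many of the measures $\mu_{\alpha,p}$ have an $L^q$ density.*

*(b) If $\nu^*=0$ and $\nu\log(1/\alpha)\to\infty$, then infinitely many have a density in $\bigcup_{q>1}L^q$.*

We pass to subsequences freely, so we may assume that $s_0$ is fixed.

**Coordinates.** Write $A=A_{p^*}$ and $\tau=\tau_{p^*}$. Split the spectrum of $A$ across a gap between real parts, and call the width of that gap $4\Gamma$. Let $\Pi_1$ be the spectral projection for the more negative eigenvalues, and let $\Pi_2=I-\Pi_1$. Write $M_{ij}=\Pi_iM\Pi_j$ and $\xi_i=\xi\Pi_i$.

Make an affine change of coordinates, smooth in $p$ and with linear part $I$ at $p^*$, so that $x_p=0$ and $A_p$ commutes with $\Pi_1$. Assumption 2.1 persists with uniform constants. We take $X$ to be a fixed invariant ball about $0$.

**The block map.** Put
$$\sigma=\alpha\sqrt{1+\nu},\qquad \Delta_k^s=\frac\alpha\sigma(1_{U_k=s}-p_s),\qquad \Phi=I+\alpha A_p.$$
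Then $\alpha\le\sigma\le\sqrt{2\alpha}$. The vectors $\Delta_k$ are independent and centered, with $|\Delta_k|\le2$ and $\mathbb E|\Delta_k|^2\le2\alpha$. For a block time $T$, set
$$G_k(y)=\sigma^{-1}F_{U_{k-1}}\circ\cdots\circ F_{U_0}(\sigma y),\qquad n=\lfloor T/\alpha\rfloor,\qquad G=G_n,\qquad \delta=e^{-\Gamma T}.$$
The stationary law of $G$ on $\sigma^{-1}X$ is a rescaling of $\mu_{\alpha,p}$.

**Conventions.** In case (a), $T$ will be a large constant. In case (b), we will have $T\to\infty$ and $T=O(1/\nu)$, so that $T=o(\log(1/\alpha))$. Estimates are asserted for $T$ large and for all sufficiently late terms of the sequence. Constants $c,C>0$ depend on neither $T$ nor the term. In Sections A.2–A.4 they depend only on the fields and on $p^*$.

Call a random quantity *negligible* if its product with $e^{aT}$ tends to zero in probability for every fixed $a$. In both cases, all positive powers of $\sigma$ are negligible, and so is $|p-p^*|$.

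**The driving process.** Choose one ordering $e$ of each pair of distinct symbols, with $s_0$ second whenever it occurs. Define
$$v(\Delta)=\sum_s\Delta^sV_s(0),\qquad B(\Delta)=\sum_s\Delta^sDV_s(0),\qquad \beta(\Delta)=B(\Delta)+R(v(\Delta)).$$
We couple the inputs with independent centered Lévy processes $Z^e$ so that
$$\sum_{k<n}\Phi^{n-1-k}v(\Delta_k),\qquad \sum_{k<n}\Phi^{n-1-k}\beta(\Delta_k)\Phi^k\tag{3}$$
differ negligibly from
$$Y=\sum_e\int_0^Te^{(T-t)A}v_e\,dZ_t^e,\qquad S=\sum_e\int_0^Te^{(T-t)A}\beta_ee^{tA}\,dZ_t^e.\tag{4}$$
Coefficients are evaluated at $p$ in (3) and at $p^*$ in (4). There are three regimes.

- If $\nu^*=\infty$, the increments $\Delta_k$ tend uniformly to zero. Their covariance is
$$\alpha\sum_{e=(s,s')}\frac{p_sp_{s'}}{\alpha+\rho}(\mathbf 1_s-\mathbf 1_{s'})(\mathbf 1_s-\mathbf 1_{s'})^\top.$$
Let $Z^e$ be Brownian with variance parameter $\lim p_sp_{s'}/(\alpha+\rho)$. At least one of these limits is positive.
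- If $0<\nu^*<\infty$, let $Z^{(s,s_0)}$ be $(1+\nu^*)^{-1/2}$ times a compensated Poisson process of rate $\lim p_s/\alpha$. The other $Z^e$ vanish.
- If $\nu^*=0$, use the preceding definition with $\nu$ and $p_s/\alpha$ in place of their limits.

In the first two regimes $T$ is fixed. The Lindeberg and Poisson limit theorems give convergence in law of (3) to (4), and Skorokhod's representation gives the coupling.

In the third regime, couple $U_k$ with the Poisson counts in $[k\alpha,(k+1)\alpha)$. The probability of any mismatch, or of a jump after time $n\alpha$, is $O(n\rho^2+\rho)=o(1)$. The kernels differ by at most $\alpha e^{CT}$, and the expected number of jumps is $\nu T=O(1)$. The difference is therefore negligible.

Finally, put
$$S^+=S_{12}e^{-TA},\qquad S^-=e^{-TA}S_{21}.$$
The kernels defining $Y$ and $S^+$ decay exponentially in $T-t$, and the kernel defining $S^-$ decays exponentially in $t$. The $Z^e$ have uniformly bounded jumps and variance parameters. Hence each exponential moment of $Y$ and $S^\pm$ is bounded uniformly.

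### A.3 Expansion of the block map

**Lemma A.3 (Moments).** *For each $a>0$, we have $\sup_k\mathbb Ee^{a|G_k(0)|}\le C_a$. The variable $\mathsf m=\sigma^{-1}\|DG(0)-\Phi^n\|$ satisfies $\mathbb E\mathsf m^8\le T^C$. The map $\sigma^{-1}DG$ is $CT$-Lipschitz.*

*Proof.* Write $y_k=G_k(y)$ and $\mathsf D_k=DG_k(y)$, so that $\|\mathsf D_k\|\le1$. The exact recursions are
$$y_{k+1}=y_k+\frac\alpha\sigma V_p(\sigma y_k)+\sum_s\Delta_k^sV_s(\sigma y_k),\tag{5}$$
$$\mathsf D_{k+1}=\Big(I+\alpha DV_p(\sigma y_k)+\sigma\sum_s\Delta_k^sDV_s(\sigma y_k)\Big)\mathsf D_k.\tag{6}$$

Take $y=0$. The sum of the first two terms in (5) has norm at most $(1-c\alpha)|y_k|$. The last term is bounded and conditionally centered, with conditional variance at most $C\alpha$. For $\Psi(y)=\exp(a\sqrt{1+|y|^2})$, Taylor's formula gives
$$\mathbb E[\Psi(y_{k+1})\mid y_k]\le(1+C_a\alpha)\Psi((1-c\alpha)y_k)\le(1-\alpha)\Psi(y_k)+C_a'\alpha.$$
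This proves the first claim.

By (6), $\sigma^{-1}(\mathsf D_n-\Phi^n)$ is the sum of a term bounded by $C\alpha\sum_{k<n}|y_k|$ and a martingale. That martingale has bounded increments and predictable variation at most $CT$. The Burkholder–Rosenthal inequality gives the second claim.

For the third, the chain rule bounds the second derivative of the unscaled $n$-step map by $Cn\alpha$. □

**Lemma A.4 (Shear factorization).** *There is an event $\Omega_0$ with $\mathbb P(\Omega_0^c)\le e^{-T^2}+o(1)$ on which $|G(0)|\le2T^2$ and the following hold for all $|y|\le T^4$:*
$$|e^{-TA}(G(y)-Y)|\le2T^4,\qquad J(y)\ge\tfrac12e^{-\tau T},\tag{7}$$
$$DG(y)=(I+\sigma M^+)\Lambda(I+\sigma M^-).\tag{8}$$
*Here $\Lambda$ is block diagonal, with $\|\Lambda_{11}\|\,\|(\Lambda^{-1})_{22}\|\le\delta^3$. The matrices $M^+=M^+_{12}$ and $M^-=M^-_{21}$ have norm at most $CT^4$, and*
$$\|M^+-S^++R(G(y))_{12}\|\le\delta,\qquad \|M^--S^--R(y)_{21}\|\le\delta.\tag{9}$$

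*Proof.* *Step 1: linearization.* Fix $|y|\le T^4$, and define $\bar y_0=y$ and $\bar y_{k+1}=\Phi\bar y_k+v(\Delta_k)$. Taylor expansion of (5) and (6) gives
$$y_{k+1}=\Phi y_k+v(\Delta_k)+O(\alpha\sigma|y_k|^2)+\Delta_k\cdot O(\sigma|y_k|),$$
$$\mathsf D_{k+1}=\Phi\mathsf D_k+\sigma[\alpha Q_p(y_k)+B(\Delta_k)]\mathsf D_k+O(\alpha\sigma^2|y_k|^2)+\Delta_k\cdot O(\sigma^2|y_k|).$$
Every $O(\cdot)$ coefficient is determined before time $k$.

Solve these recursions by variation of constants. Bound the drift terms by the triangle inequality and the terms containing $\Delta_k$ by martingale orthogonality. Since $\mathbb E|y_k|^4\le T^C$, both $y_k-\bar y_k$ and $\mathsf D_k-\Phi^k$ have $L^2$ norm at most $\sigma T^C$. Substituting these bounds in the second recursion yields
$$\frac{\mathsf D_n-\Phi^n}\sigma=\sum_{k<n}\Phi^{n-1-k}[\alpha Q_p(\bar y_k)+B(\Delta_k)]\Phi^k+O_{L^1}(\sigma T^C).$$

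*Step 2: removal of the quadratic term.* By (2), the bracket equals
$$\beta(\Delta_k)-[R(\bar y_{k+1})\Phi-\Phi R(\bar y_k)]+\alpha R(\bar y_{k+1}-\bar y_k)A_p.$$
The middle term telescopes, and the last contributes $O_{L^1}(\alpha T^C)$. Hence
$$\frac{\mathsf D_n-\Phi^n}\sigma=\Phi^nR(y)-R(\bar y_n)\Phi^n+\sum_{k<n}\Phi^{n-1-k}\beta(\Delta_k)\Phi^k+O_{L^1}(\sigma T^C).$$

This error and $y_n-\bar y_n$ are $CT$-Lipschitz in $y$. A net of mesh $\sigma^{1/(N+1)}$ therefore bounds their expected suprema over $|y|\le T^4$ by $T^C\sigma^{1/(N+1)}$. So, up to uniformly negligible errors,
$$G(y)=e^{TA}y+Y,\qquad \frac{DG(y)-\Phi^n}\sigma=e^{TA}R(y)-R(G(y))e^{TA}+S.$$

*Step 3: factorization.* Since $\Phi$ is exactly block diagonal, block Gaussian elimination gives (8) with
$$M^+=\sigma^{-1}(DG)_{12}\big((DG)_{22}\big)^{-1},\qquad M^-=\sigma^{-1}\big((DG)_{22}\big)^{-1}(DG)_{21}.$$
The inverse is taken on the range of $\Pi_2$ and exists with probability tending to one. Up to uniformly negligible errors, $\Lambda=e^{TA}$ and
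$$M^+=S^+-R(G(y))_{12}+(e^{TA}R(y)e^{-TA})_{12},$$
$$M^-=S^-+R(y)_{21}-(e^{-TA}R(G(y))e^{TA})_{21}.$$

Outside an event of probability at most $e^{-T^2}$, we have $|Y|,\|S^\pm\|\le T^2$. The last term in each line is then $O(T^4\delta^4)$. Let $\Omega_0$ be the event on which these bounds hold and all the negligible errors are below $e^{-aT}$, for a large fixed $a$. □

### A.4 The cost of an event

Define the slope $\operatorname{sl}(\xi)=|\xi_2|/|\xi_1|\in[0,\infty]$. We use the weights
$$\vartheta(\xi)=\min\{\max\{\operatorname{sl}(\xi),\sigma\},\sigma^{-1}\},\qquad \psi(y)=e^{|y|/T^2},\qquad g=\psi\vartheta.$$
For each fixed term of the sequence, they are bounded above and away from zero, as Lemma A.1 requires.

Measure the concentration of $Y$ on an event by
$$\mathfrak d(\mathcal E)=e^{\tau T}\sup_{y'}\mathbb P\big(\mathcal E,\ |e^{-TA}(y'-Y)|\le2T^4\big).$$
Also put
$$\mathfrak d^*(\mathcal E)=\sup_{\zeta,w}\mathfrak d\big(\mathcal E\cap\{|\zeta S^+-w|\le2\delta\}\big),\qquad 
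\mathbb P^*(\mathcal E)=\sup_{\zeta,w}\mathbb P\big(\mathcal E,\ |\zeta S^--w|\le2\delta\big).$$
Here $w$ is any covector and $|\zeta|=1$. We require $\zeta=\zeta_1$ in the first supremum and $\zeta=\zeta_2$ in the second.

**Lemma A.5 (Cost estimates).** *Every event satisfies*
$$\kappa_2(\mathcal E),\ \kappa_\infty(\mathcal E)\le e^{CT}\mathbb P(\mathcal E)^{1/2}.\tag{10}$$
*If $\mathcal E\subset\Omega_0$, then, with all quantities evaluated at $\mathcal E$,*
$$\kappa_2\le T^C\big(\mathbb P^*\mathfrak d+\mathbb P\,\mathfrak d^*+\delta\,\mathbb P\,\mathfrak d\big)^{1/2}+e^{-T^2/10},\qquad 
\kappa_\infty\le C\mathfrak d+e^{-T^2/10}.\tag{11}$$

*Proof.* Write $z=(y,\xi)$ and $z'=\widehat Gz=(y',\xi')$.

*Step 1: a global bound.* We have
$$\vartheta(\xi)\asymp\frac{|\xi_2|+\sigma|\xi|}{|\xi_1|+\sigma|\xi|}.$$
By Lemma A.3, $\|DG(y)-\Phi^n\|\le\sigma(\mathsf m+CT|y|)$, and both matrices have inverses of norm at most $e^{CT}$. Use $\xi'=\xi DG^{-1}$ to compare the numerators and $\xi=\xi'DG$ to compare the denominators. This gives
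$$\vartheta(\xi')/\vartheta(\xi)\le e^{CT}(1+\mathsf m+|y|)^2.$$
Also $|y'|\le|y|/2+|G(0)|$ and $J^{-1}\le e^{CT}$. Consequently
$$\max\Big\{\frac{g(z')}{g(z)J(y)},\frac{\psi(y')}{\psi(y)J(y)}\Big\}\le\mathsf R\,e^{-|y|/(4T^2)},\qquad \mathsf R=e^{CT}(1+\mathsf m)^2e^{|G(0)|}.$$
Lemma A.3 gives $\mathbb E\mathsf R^2\le e^{CT}$. Together with $\mathsf B(\mathcal E\times\widehat X)\le\mathbb P(\mathcal E)$, this proves (10). It also bounds the contribution of $|y|>T^4$ to either cost by $e^{-T^2/10}$.

*Step 2: positions in the central region.* Now take $\omega\in\mathcal E\subset\Omega_0$ and $|y|\le T^4$. By (7), this set of pairs $(\omega,z)$ has backward bound at most $e^{-\tau T}\mathfrak d$. On it, $\psi(y')/(\psi(y)J(y))\le Ce^{\tau T}$. This proves the estimate for $\kappa_\infty$.

*Step 3: directions.* Following (8), put
$$\xi^a=\xi(I-\sigma M^-),\qquad \xi^b=\xi^a\Lambda^{-1},\qquad \xi'=\xi^b(I-\sigma M^+).$$
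The first shear changes $1/\operatorname{sl}$ by at most $\sigma\|M^-\|$. The last changes $\operatorname{sl}$ by at most $\sigma\|M^+\|$. Since $\sigma\le\vartheta\le1/\sigma$, each shear increases $\vartheta$ by a factor of at most $CT^4$.

The middle map satisfies $\operatorname{sl}(\xi^b)\le\delta^3\operatorname{sl}(\xi^a)$, so it does not increase $\vartheta$. Cover the central region by three sets of pairs.

1. Suppose $\operatorname{sl}(\xi^a)\ge1/(\delta\sigma)$. Then $|\xi_1-\sigma\xi_2M^-|\le\delta\sigma|\xi_2|$. By (9), $|\zeta S^--w|\le2\delta$, where $\zeta=\xi_2/|\xi_2|$ and $w$ depend only on the initial point $z$. Thus
$$\mathsf B\le e^{-\tau T}\mathfrak d,\qquad \mathsf F\le T^Ce^{\tau T}\mathbb P^*.$$

2. Suppose $\operatorname{sl}(\xi^b)\le\delta\sigma$. Then $|\xi'_2+\sigma\xi'_1M^+|\le\delta\sigma|\xi'_1|$. By (9), $|\zeta S^+-w|\le2\delta$, where $\zeta=\xi'_1/|\xi'_1|$ and $w$ depend only on the final point $z'$. Thus
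$$\mathsf B\le e^{-\tau T}\mathfrak d^*,\qquad \mathsf F\le T^Ce^{\tau T}\mathbb P.$$

3. Otherwise, $\vartheta(\xi^a)\ge\delta\operatorname{sl}(\xi^a)$ and $\vartheta(\xi^b)\le\delta^{-1}\operatorname{sl}(\xi^b)$. Hence $\vartheta(\xi^b)\le\delta\vartheta(\xi^a)$, and
$$\mathsf B\le e^{-\tau T}\mathfrak d,\qquad \mathsf F\le T^Ce^{\tau T}\delta\,\mathbb P.$$

Adding the three values of $\sqrt{\mathsf B\mathsf F}$ proves (11). □

Since $\mathbb P^*\le\mathbb P$ and $\mathfrak d^*\le\mathfrak d\le e^{\tau T}$, every $\mathcal E\subset\Omega_0$ also satisfies
$$\kappa_q(\mathcal E)\le T^C\,\mathbb P(\mathcal E)^{1/q}\mathfrak d(\mathcal E)^{1-1/q}+e^{-c_qT^2}\tag{12}$$
for some $c_q>0$.

### A.5 Spreading of positions and shears

Put $\Xi^+=(Y,S^+)$ and $\Xi^-=S^-$. After reversing time for $\Xi^+$, each has the form
$$\Xi=\sum_e\int_0^Te^{t\mathbf A}\mathbf v_e\,dZ_t^e.\tag{13}$$
For $\Xi^+$, the data are
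$$\mathbf A(y,M)=(Ay,AM-MA)\quad(M=M_{12}),\qquad \mathbf v_e=(v_e,(\beta_e)_{12}).$$
For $\Xi^-$, they are
$$\mathbf AM=MA-AM\quad(M=M_{21}),\qquad \mathbf v_e=(\beta_e)_{21}.$$
In both cases the spectrum of $\mathbf A$ lies in the open left half-plane.

Let $\mathcal L_e=\operatorname{span}\{e^{t\mathbf A}\mathbf v_e:t\ge0\}$, and let $\ell_e$ be Lebesgue measure on its unit ball. Say that a random vector $\Xi$ is *$K$-spread on $\mathcal E$* if
$$\mathbb P(\mathcal E,\ \Xi\in\cdot)\le K\sum_e\ell_e*\pi_e$$
for some probability measures $\pi_e$. This property passes to subevents, and the constants add under unions. It is preserved by adding a vector independent of $(\mathcal E,\Xi)$. Applying $e^{t\mathbf A}$ multiplies $K$ by at most $Ce^{Ct}$.

**Lemma A.6 (Spread events have small cost).** *Let $\mathcal E\subset\Omega_0$. If both $\Xi^\pm$ are $K$-spread on $\mathcal E$, with $1\le K\le\delta^{-1/8}$, then*
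$$\kappa_2(\mathcal E)\le\delta^{1/4},\qquad \kappa_\infty(\mathcal E)\le T^CK.$$

*Proof.* Consider $\Xi^+$. By nonresonance, the two components of $\mathbf A$ have disjoint spectra. So $\mathcal L_e$ is the product of the two cyclic subspaces. The first is $\mathbb R^N$, because the $\lambda_i$ are distinct and $v_e$ has no zero eigen-coordinate. Write $\mathcal L_e=\mathbb R^N\times\mathcal N_e$.

Let $u_i$ be the eigenvectors of $A$, and let $\beta_e^{ij}$ be the entries of $\beta_e$ in this basis. For $\zeta=\zeta_1\ne0$ and $u_j$ in the second spectral block,
$$\zeta e^{tA}(\beta_e)_{12}e^{-tA}u_j=e^{-\lambda_jt}\sum_{i:\,\Pi_1u_i=u_i}(\zeta u_i)\,\beta_e^{ij}\,e^{\lambda_it}.$$
By Definition 2.2, this is not identically zero. Thus $M\mapsto\zeta M$ is nonzero on $\mathcal N_e$. By compactness, its norm is bounded below over unit $\zeta$.

The condition $|\zeta M-w|\le2\delta$ therefore confines $M\in\mathcal N_e$ to a slab of width $C\delta$. By Fubini's theorem, the law of $Y$ restricted to $\mathcal E$ has density at most $CK$. With the slab condition on $S^+$ added, the density is at most $CK\delta$. Hence $\mathfrak d\le T^CK$ and $\mathfrak d^*\le T^CK\delta$.

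The same slab argument for $\Xi^-$ gives $\mathbb P^*\le CK\delta$. Substituting in (11) gives the bound on $\kappa_\infty$, and
$$\kappa_2\le T^CK\delta^{1/2}+e^{-T^2/10}\le\delta^{1/4}.\qquad\square$$

Let $\Xi[t_0]$ denote (13) with upper limit $t_0$.

**Lemma A.7 (Spreading in one time interval).** *The following hold for either sign, with events depending only on the interval $[0,t_0]$.*

*(a) Suppose $0<\nu'<\nu^*$. For every sufficiently large fixed $t_0$, there is an event of probability at least $1-e^{-\nu't_0}$ on which $\Xi[t_0]$ is $K$-spread for some finite $K$.*

*(b) Suppose $\nu^*=0$ and $\epsilon>0$. For a sufficiently large fixed $a$ and $t_0=\lceil a/\nu\rceil$, there is an event of probability at least $1-\epsilon$ on which $\Xi[t_0]$ is $e^{Ct_0}$-spread.*

*Proof.* Write $\Xi_e\in\mathcal L_e$ for the independent summands of $\Xi[t_0]$. Put $r=\dim\mathcal L_e$ and $k(t)=e^{t\mathbf A}\mathbf v_e$, and define
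$$\Upsilon(t_1,\dots,t_r)=\sum_{i=1}^rk(t_i).$$
The vectors $k'(t)$ span $\mathcal L_e$, since $\mathbf A$ is invertible. Thus the analytic function $\det D\Upsilon$ is nonzero almost everywhere.

In the Poisson regimes, label the jumps in random order. Given their number, their times are then independent and uniform on $[0,t_0]$.

(a) In the Poisson regime, $\Xi_e$ is absolutely continuous on $\mathcal L_e$, conditionally on there being at least $r$ jumps of type $e$. The rates sum to $\nu^*$. Therefore the product over $e$ of the singular masses of the laws of $\Xi_e$ is at most
$$C(1+t_0)^Ce^{-\nu^*t_0}<e^{-\nu't_0}.$$
In the Brownian regime this product is zero, because some $\Xi_e$ is a nondegenerate Gaussian on $\mathcal L_e$.

Choose bounded Borel sets $O_e\subset\mathcal L_e$ on which these laws have bounded density and which carry nearly all their absolutely continuous mass. The event $\bigcup_e\{\Xi_e\in O_e\}$ has the required properties.

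(b) Choose $e$ whose rate is at least $\nu/|\Sigma|$. For large $a$, there are at least $r$ jumps of this type with probability at least $1-\epsilon/2$.

For unit linear functionals $\zeta$ on $\mathcal L_e$, analyticity and compactness give
$$\sup_\zeta\operatorname{Leb}\{t\in[0,1]:|\zeta k'(t)|\le u\}\longrightarrow0\qquad(u\downarrow0).$$
Moreover, $\zeta k'(j+t)=(\zeta e^{j\mathbf A})k'(t)$, and $|\zeta e^{j\mathbf A}|\ge e^{-Ct_0}$ for $0\le j\le t_0$. Since $t_0\to\infty$, each $k'(t_i)$ has distance at least $e^{-(C+1)t_0}$ from the span of its predecessors, with probability tending to one. After enlarging $C$,
$$|\det D\Upsilon(t_1,\dots,t_r)|\ge e^{-Ct_0}\tag{14}$$
holds with conditional probability tending to one.

The first two derivatives of $\Upsilon$ are bounded. Hence, for a suitable $C'$, it is injective on every grid cube of side $e^{-C't_0}$ that contains a point satisfying (14). There are at most $e^{C''t_0}$ such cubes. By change of variables, the law of $\Upsilon$ restricted to (14) has density at most $e^{Ct_0}$, for a larger $C$, and uniformly bounded support.

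Given the number of jumps, the rest of $\Xi[t_0]$ is independent of $t_1,\dots,t_r$. This proves (b). □

### A.6 Proof of Proposition A.2

**Case (a).** Choose $\nu'$ with $(1-1/q)\tau<\nu'<\nu^*$. Take $t_0$ from Lemma A.7(a), and let $T=mt_0$ for a large integer $m$.

Divide $[0,T]$ into $m$ equal intervals. Number them $0,\dots,m-1$, starting from the end for $\Xi^+$ and from the beginning for $\Xi^-$. Let $j^\pm$ be the first index at which the event of Lemma A.7(a) occurs, with $j^\pm=m$ if there is none. By independence,
$$\mathbb P(j^\pm\ge j)\le e^{-\nu'jt_0}.$$
For a small $\eta>0$, partition $\Omega$ into $\Omega_0^c$ and the events
$$\mathcal E_*=\Omega_0\cap\{j^+,j^-\le\eta m\},\qquad 
\mathcal E_j=(\Omega_0\setminus\mathcal E_*)\cap\{j^+=j\}\quad(0\le j\le m).$$

*The event $\mathcal E_*$.* Both $\Xi^\pm$ are $CTe^{C\eta T}$-spread on it. Fix $\eta$ so small that this constant is at most $\delta^{-1/(8q)}$ for large $T$. Lemma A.6 then gives $\kappa_q(\mathcal E_*)\le e^{-cT}$.

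*The events $\mathcal E_j$.* We have
$$\mathbb P(\mathcal E_j)\le\min\{e^{-\nu'jt_0},\,2e^{-\nu'\eta T}\},\qquad 
\mathfrak d(\mathcal E_j)\le T^Ce^{(\tau-\nu')jt_0}.$$
To see the second bound for $j<m$, enlarge $\mathcal E_j$ to $\{j^+=j\}$ and condition on all intervals except the $j$-th. On its spreading event, that interval contributes to $Y$ a vector with density at most $C|\det e^{jt_0A}|^{-1}=Ce^{\tau jt_0}$. The preceding $j$ failures are independent of it and have probability at most $e^{-\nu'jt_0}$. For $j=m$, use $\mathfrak d\le e^{\tau T}\mathbb P$.

Choose $\theta\in(0,1)$ with $(1-\theta/q)\nu'\ge(1-1/q)\tau$. Take the geometric mean of the two probability bounds, with weights $1-\theta$ and $\theta$. This gives
$$\mathbb P(\mathcal E_j)^{1/q}\mathfrak d(\mathcal E_j)^{1-1/q}\le T^Ce^{-\theta\nu'\eta T/q}.$$
By (12), $\sum_j\kappa_q(\mathcal E_j)\le e^{-cT}$.

*The event $\Omega_0^c$.* For late terms of the sequence, its probability is at most $2e^{-T^2}$. By (10), its cost is at most $e^{CT-T^2/2}$.

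For a sufficiently large fixed $T$, the total cost is less than one. Lemma A.1 applies.

**Case (b).** Let $C_0$ be the constant in (10). Fix $0<\epsilon<1/6$ with $3C_0\epsilon\le\Gamma/16$, and take $t_0$ from Lemma A.7(b). Let $T$ be a fixed multiple of $t_0$, large enough that the spreading constant in that lemma is at most $\delta^{-1/8}$. Then $T\to\infty$ and $T=O(1/\nu)$, as required.

Let $\mathcal E$ be the intersection of $\Omega_0$ with the spreading events in the first and last intervals of length $t_0$. For late terms, $u=\mathbb P(\mathcal E^c)\le3\epsilon$. Lemmas A.5 and A.6 give
$$\kappa_2(\mathcal E)\le e^{-\Gamma T/4},\qquad \kappa_2(\mathcal E^c)\le e^{C_0T}.$$
If $u=0$, Lemma A.1 applies with $q=2$. Otherwise, for $1<q<2$ and $\theta=2-2/q$, the total cost is at most
$$(1-u)^{1-\theta}e^{-\theta\Gamma T/4}+u^{1-\theta}e^{\theta C_0T}.$$
This expression equals $1$ at $\theta=0$. Its derivative there is at most
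$$\log2-\frac{\Gamma T}8+3C_0\epsilon T\le\log2-\frac{\Gamma T}{16}<0.$$
So Lemma A.1 applies for some $q>1$. □

### A.7 Proofs of Theorems 3.1 and 3.2

We use the elementary estimates
$$H(p)\le\rho\log\frac{e|\Sigma|}{\rho},\qquad H_q(p)\ge\rho,\qquad 
H_q(p)=\Big(\frac q{q-1}+o(1)\Big)\rho\quad(\rho\to0).\tag{15}$$

*Proof of Theorem 3.1(i).* If the claim fails, there is a sequence of counterexamples with $H(p)/\alpha\to\infty$. Then $\alpha\to0$, and we may assume that $p\to p^*\in\mathcal P$ and $\nu\to\nu^*$.

If $\nu^*>0$, Proposition A.2(a) applies with $q$ close to $1$. If $\nu^*=0$, then (15) gives
$$H(p)/\alpha\le\nu\log(1/\alpha)+o(1),$$
so Proposition A.2(b) applies. Either case is a contradiction. □

*Proof of Theorem 3.2(i).* Take a sequence of counterexamples with $\alpha\to0$, $p\to p^*\in\mathcal P$ and $\nu\to\nu^*$. Either $\nu^*=\infty$, or $\rho\to0$ and (15) gives
$$\nu^*\ge(1+\varepsilon)(1-1/q)\tau_{p^*}.$$
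Both cases contradict Proposition A.2(a). □

*Proof of Theorem 3.2(ii).* By (15), the hypothesis implies $\rho=O(\alpha)$. The Jacobian determinant of $F_{s_0}$ at its fixed point is therefore $J_0=\exp(-\alpha\tau_p+O(\alpha^2))$.

Orbits of $F_{s_0}$ converge exponentially to that point, so $\operatorname{Leb}(F_{s_0}^kX)\le C_\alpha J_0^k$. If $\mu_{\alpha,p}$ has a density $f\in L^q$, Hölder's inequality gives
$$(1-\rho)^k\le\mu_{\alpha,p}(F_{s_0}^kX)\le\|f\|_q(C_\alpha J_0^k)^{1-1/q}.$$
Letting $k\to\infty$ yields $\frac q{q-1}\rho\ge\alpha\tau_p-O(\alpha^2)$. For small $\alpha$, this contradicts the hypothesis and (15). □

### A.8 Proof of Proposition 2.3

*Step 1: an analytic condition.* The set of weights with $\|W\|<1$ is connected. By the implicit function theorem, $x_p$ is analytic on it. So are $A_p,Q_p,v_e$ and $B_e$.

Consider the following polynomials in these data:

- the discriminant of $A_p$;
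- the resonance product $\prod_{i,j,k}(\lambda_i-\lambda_j-\lambda_k)$;
- the determinants $\det(v_e,A_pv_e,\dots,A_p^{N-1}v_e)$;
- the trace $\operatorname{tr}\big((A_p-N^{-1}(\operatorname{tr}A_p)I)^3\big)$.

The last vanishes whenever all eigenvalues have the same real part.

If $P_i$ are the rank-one spectral projections, then
$$\prod_{i\ne j}\beta_e^{ij}=\prod_{i<j}\operatorname{tr}(P_i\beta_eP_j\beta_e).$$
This is symmetric in the eigenvalues. It becomes a polynomial in the data after multiplication by powers of the discriminant and the resonance product.

The product of all these polynomials is an analytic function of the weights, and its nonvanishing implies nondegeneracy. It suffices to find one point where it is nonzero.

*Step 2: an example.* Choose an open interval on which $\phi'\phi''\ne0$, and put every coordinate of $b$ in it. Let $W_{\rm in}$ have only its first row nonzero. Choose that row to separate the points of $\Sigma$, and so small that all coordinates of $a_s=W_{\rm in}s+b$ remain in the interval. Put
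$$D_s=\operatorname{diag}\phi'(a_s),\qquad \bar D=\sum_sp_sD_s.$$
Then $\bar D$ is invertible. For each pair $e=(s,s')$, the vector $v_e^0=\phi(a_s)-\phi(a_{s'})$ is nonzero, and the matrix $E_e=(D_s-D_{s'})\bar D^{-1}$ is not scalar.

For a generic invertible matrix $M$, all coordinates of $M^{-1}v_e^0$ and all off-diagonal entries of $M^{-1}E_eM$ are nonzero, because each is a nonzero rational function of $M$. Since $N\ge3$, there are distinct nonzero reals $m_1,\dots,m_N$ with nonzero third central moment. Set
$$W=t\,\bar D^{-1}M\operatorname{diag}(m_i)M^{-1}.$$
As $t\to0$,
$$A_p=-I+tM\operatorname{diag}(m_i)M^{-1}+O(t^2),\qquad Q_p=O(t^2),\qquad v_e\to v_e^0.$$
For small $t\ne0$, the eigenvalues are distinct and close to $-1$, so they are nonresonant. The cubic trace is nonzero, and the eigenvectors can be chosen to converge to the columns of $M$.

Finally, (2) gives $R=O(t^2)$. Therefore
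$$t^{-1}\beta_e^{ij}\longrightarrow(M^{-1}E_eM)_{ij}\,m_j\ne0\qquad(i\ne j).$$
All the polynomials of Step 1 are thus nonzero for small $t\ne0$. □
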